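\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\title{On repulsion and kernel symmetry for determinantal point processes}
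\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Determinantal point processes (DPPs) with a Hermitian kernel are negatively associated, and remain so after conditioning. We prove a converse. Consider a DPP on a connected open subset of $\bR^d$, $d\geq 2$, whose kernel is continuous and whose correlation functions are positive at distinct points. If its pair correlation is at most one given the configuration in any bounded window, then its kernel is Hermitian up to a gauge transformation. This fails in dimension one. We also find all continuous translation invariant kernels with positive intensity whose DPP is negatively correlated under every external field. Up to a gauge, they are the Hermitian DPP kernels and, on the line only, the potential densities of L\'evy processes killed at rate at least one. All these processes are negatively associated. The algebraic part of the proofs gives a recursive description of the Rayleigh matrices with positive principal minors.
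\end{abstract}

\bigskip

Since the work of Macchi \cite{Macchi}, determinantal point processes have been the standard example of random points that repel each other. For Hermitian kernels, repulsion holds in several strong forms. The Papangelou intensity decreases when points are added to the configuration \cite{GY}. The process is negatively associated, also after conditioning or under an external field \cite{Lyons03,Lyons14,BBL}. Such properties motivate the use of DPPs in spatial statistics \cite{LMR} and lead to mixing inequalities and limit theorems \cite{PDL}.

\medskip

Many DPPs have a nonsymmetric kernel \cite{Soshnikov,BDF,Gartrell,GL}. In a general study of these processes, Poinas \cite{Poinas} asks which kernels give a negatively associated DPP, and whether this can happen when the law has no symmetric kernel. Borcea, Br\"and\'en and Liggett \cite[Question 3.3]{BBL} had asked for a description of the Rayleigh matrices, those whose $L$-ensemble is negatively correlated under every external field. The closest result we know assumes the much stronger property of real stability. Al Ahmadieh and Vinzant \cite[Theorem 6.4]{AV} proved that a matrix with a real stable generating polynomial has the principal minors of a Hermitian matrix, see also \cite[Corollary 7.3]{Ahmadieh}. On a finite set, correlation inequalities cannot have this consequence, since strict inequalities survive small nonsymmetric perturbations.

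\medskip

We show that in continuous space they do have this consequence, as soon as the dimension is at least two. Our main result, Theorem \ref{th:main}, concerns continuous kernels on a connected open subset of $\bR^d$, $d\geq2$, with positive correlation functions at distinct points. It states that conditional negative correlation, conditional negative association and Hermitian symmetry up to a gauge are the same property. The first property amounts to the monotonicity of the Papangelou intensity in every window. So, in this class, any kernel that cannot be made Hermitian creates attraction after some observation. Our second result, Theorem \ref{th:stationary}, classifies the continuous translation invariant kernels of positive intensity whose DPP is negatively correlated under all external fields. Exactly one family appears besides the Hermitian one. It lives on the line and is parametrized by L\'evy processes. It contains stationary negatively associated DPPs that have no Hermitian kernel.

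\medskip

Section \ref{sec:def} expresses the notions of repulsion as inequalities between Fredholm minors. Section \ref{sec:finite} studies how these minors factor and describes the Rayleigh matrices. Section \ref{sec:cont} proves the main theorem. The idea is that repulsion forces two conditional kernel entries, at $(x,y)$ and at $(y,x)$, to change sign together. One such sign change already makes the kernel symmetrizable. If there is none, the kernel behaves like the continuous Green function of a Markov process, and we show that this is impossible on a disc. Section \ref{sec:stat} treats the translation invariant case.

\section{Definitions and first properties}\label{sec:def}

\subsection{Notations and definitions}

A kernel on a set $E$ is a map $K:E^2\to\bC$, seen as a matrix when $E$ is finite. We write $K^T$, $\overline K$ and $K^*$ for its transpose, conjugate and adjoint. For subsets or tuples $S,T$, we denote by $K_{S,T}$ the corresponding submatrix and put $K_S=K_{S,S}$. Tuples are concatenated by juxtaposition, as in $Sx$. We write $D(t)$ for the diagonal matrix with diagonal $t$.

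Two kernels are \textbf{equivalent}, written $K\simeq K'$, if $K'(x,y)=a(x)K(x,y)/a(y)$ for a nowhere vanishing function $a$, called the gauge. They then have the same principal minors. We call $K$ \textbf{symmetrizable} if $K^T\simeq K$, that is, if some $a(x)K(x,y)$ is symmetric. A \textbf{cut} of $K$ is a partition $E=A\sqcup B$, with $|A|,|B|\geq2$, such that $K_{A,B}$ and $K_{B,A}$ have rank at most one.

We call $K$ \textbf{connected} if the graph whose edges are the pairs with $K(x,y)K(y,x)\neq0$ is connected. A connected matrix is irreducible. The gauge between two equivalent connected kernels is unique up to a constant. Hence two connected kernels that are equivalent on every finite subset are equivalent.

Throughout, $\Omega$ is a nonempty connected open subset of $\bR^d$. A continuous kernel on $\Omega$ with nonvanishing diagonal is connected, and any gauge between two such kernels is continuous. A \textbf{DPP kernel} is a continuous kernel $K$ on $\Omega$ such that the functions
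\[\rho(S)=\det K_S\]
are the correlation functions, for the Lebesgue measure, of a point process $X$. A \textbf{window} is an open set with compact closure in $\Omega$. The following notions are the continuous versions of those in \cite{Pemantle,KN}.

\begin{definition}
A point process is \textbf{negatively correlated} if the counts of any two disjoint relatively compact Borel sets have a nonpositive covariance. It is \textbf{negatively associated} if this holds for any two bounded increasing functions of finitely many counts taken in two disjoint regions.
\begin{itemize}
\item Such a property holds \textbf{conditionally} if, for every window $W$, it almost surely holds for the law of $X\setminus W$ given $X\cap W$.
\item It holds \textbf{under all external fields} if, for every continuous compactly supported $\varphi>-1$, it holds for the law of $X$ reweighted proportionally to $\prod_{x\in X}(1+\varphi(x))$.
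\end{itemize}
A process that is negatively correlated under all external fields is called \textbf{Rayleigh}.
\end{definition}

\noindent We use two facts on Hermitian locally trace class kernels. They define a DPP if and only if their spectrum lies in $[0,1]$ \cite{Macchi,Soshnikov}, and this DPP is negatively associated \cite[Theorem 3.7]{Lyons14}.

\subsection{Repulsion and Fredholm minors}

Let $K$ be continuous and let $\nu$ be a complex measure with compact support in $\Omega$. We identify a function $\varphi$ with the measure $\varphi\,dx$. For tuples $S,T$ of equal length, the Fredholm minors are
\[F_{S,T}(\nu)=\sum_{n\geq0}\frac1{n!}\int\det K_{SZ,TZ}\,\nu^{\otimes n}(dZ),\qquad F_S=F_{S,S},\qquad F=F_\emptyset.\]
By Hadamard's inequality they are entire in $\nu$. They are continuous in the points, and along weakly convergent sequences of measures carried by a fixed compact set. When $F_S(\nu)\neq0$ we put
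\[K^S_\nu(x,y)=\frac{F_{Sx,Sy}(\nu)}{F_S(\nu)}.\]
Thus $K^S=K^S_0$ is the Schur complement of $K_S$. The classical identities of Sylvester and Fredholm give
\begin{gather}
\det(K^S_\nu)_T=\frac{F_{ST}(\nu)}{F_S(\nu)},\qquad F_{Sx}F_{Sy}-F_SF_{Sxy}=F_{Sx,Sy}F_{Sy,Sx},\label{eq:sylvester}\\
K^S_{\nu_0+\nu}=\sum_{n\geq0}(-1)^nP(\nu P)^n\quad\text{for }P=K^S_{\nu_0}\text{ and small }\nu,\label{eq:neumann}
\end{gather}
where $P\nu P(x,y)=\int P(x,z)P(z,y)\,\nu(dz)$.

For a DPP kernel, inclusion-exclusion gives these quantities their usual meaning, see \cite{ST}. We have $F(\varphi)=\bE\prod_{x\in X}(1+\varphi(x))$. Under the external field $\varphi$, the correlation functions are $\prod_{x\in T}(1+\varphi(x))\,F_T(\varphi)/F(\varphi)$. The Janossy density of $X\cap W$ is $j_W(S)=F_S(-\ind_W)$. Given $X\cap W=S$, the process $X\setminus W$ is determinantal with kernel $K^S_{-\ind_W}$.

Let $\cN$ be the set of measures $-p\,dx$ where $0\leq p\leq1$ has compact support in $\Omega$.

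\begin{proposition}\label{prop:minors}
Let $K$ be a DPP kernel.
\begin{enumerate}[label=(\alph*)]
\item For $\nu\in\cN$ we have $F_S(\nu)\geq0$. If $\rho(S)>0$, then $F_S(\epsilon\nu)>0$ for $0\leq\epsilon<1$.
\item $X$ is conditionally negatively correlated if and only if
\begin{equation}\label{eq:cnc}
F_{Sx,Sy}(\nu)F_{Sy,Sx}(\nu)\geq0\quad\text{for all }S,x,y\text{ and all }\nu\in\cN.
\end{equation}
This is also equivalent to $j_W(Sxy)j_W(S)\leq j_W(Sx)j_W(Sy)$ in every window $W$.
\item If $X$ is Rayleigh, then $F_{x,y}(\nu)F_{y,x}(\nu)\geq0$ for every positive measure $\nu$ with finite support.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume the points distinct. Every $\nu\in\cN$ is a weak limit of measures $-\ind_{W_n}$, where the $W_n$ are finite unions of small cubes. By adding or removing small balls we can have $S\subset W_n$, with $x,y$ either inside $W_n$ or outside its closure.

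For (a), this shows that $F_S(\nu)$ is a limit of Janossy densities. Taylor's formula then gives
\[F_S(\epsilon\nu)=\sum_{n\geq0}\frac{(1-\epsilon)^n}{n!}\int F_{SZ}(\nu)\,(-\nu)^{\otimes n}(dZ).\]
The terms are nonnegative, and one of them is positive since the sum is $\rho(S)$ at $\epsilon=0$.

For (b), use \eqref{eq:sylvester} and continuity. Conditional negative correlation gives \eqref{eq:cnc} for $\nu=-\ind_W$, $S\subset W$ and $x,y\notin\overline W$, the case $F_S(\nu)=0$ being covered by (a). The Janossy inequality gives it for $S,x,y$ in $W$. Either case implies the general one by approximation, and the converses are immediate. For (c), the inequality holds for continuous $\varphi\geq0$, and we take weak limits.
\end{proof}

\noindent The last inequality in (b) says that the Papangelou intensity $j_W(Sx)/j_W(S)$ decreases when $S$ grows.

\section{Rayleigh matrices}\label{sec:finite}

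\subsection{Factors of the off-diagonal minors}

Let $L$ be a complex matrix indexed by a finite set $E$. For indeterminates $t=(t_k)_{k\in E}$, we define
\[f=\det(I+D(t)L),\qquad G=L(I+D(t)L)^{-1},\qquad g_{ij}=fG_{ij}=\sum_{S\subset E\setminus\{i,j\}}\det L_{Si,Sj}\prod_{k\in S}t_k.\]
So $g_{ij}$ is the Fredholm minor $F_{i,j}$ at the measure $\sum_kt_k\delta_k$. With $\partial_k=\partial/\partial t_k$, we have $\partial_k\log f=G_{kk}$ and
\begin{equation}\label{eq:derivative}
\partial_kG_{ij}=-G_{ik}G_{kj},\qquad\text{that is,}\qquad g_{ik}g_{kj}=g_{ij}\partial_kf-f\partial_kg_{ij}.
\end{equation}

\begin{definition}
A matrix $L$ with nonnegative principal minors is \textbf{Rayleigh} if, for all $i\neq j$,
\[g_{ij}g_{ji}=-f^2\partial_i\partial_j\log f\geq0\quad\text{on }(0,\infty)^E.\]
A real matrix is \textbf{sign-coherent} if, for each $i\neq j$, the nonzero coefficients of $g_{ij}$ and $g_{ji}$ all have the same sign. This sign may depend on $\{i,j\}$.
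\end{definition}

The use of a generic resolvent goes back to Hartfiel and Loewy \cite{HL,Loewy}, and the factorization of its entries is central in \cite{AV,Ahmadieh}. We need three elementary facts.
\begin{itemize}
\item If $L$ is irreducible and $i\neq j$, then $g_{ij}\neq0$. Indeed, a shortest path from $i$ to $j$ gives a nonzero Taylor coefficient of $G_{ij}$.
\item The $g_{ij}$ are multiaffine. In any factorization of a nonzero multiaffine polynomial, the factors use disjoint sets of variables.
\item A real multiaffine polynomial is nonnegative on $(0,\infty)^E$ only if its coefficients are nonnegative. To isolate a coefficient, send its variables to infinity and the others to zero.
\end{itemize}

\begin{lemma}\label{lem:factor}
Let $L$ be irreducible and $i\neq j$. Let $h$ be an irreducible factor of $g_{ij}$ over $\bC$, or over $\bR$ if $L$ is real. Let $C$ index the variables of $h$, and put
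\[A=\{a\neq j:h\mid g_{aj}\},\qquad B=\{b\neq i:h\mid g_{ib}\}.\]
Then $A\cup B=E\setminus C$, and both $L_{A,A^c}$ and $L_{B^c,B}$ have rank at most one.
\end{lemma}
\begin{proof}
We have $i\in A$ and $j\in B$. Neither set meets $C$, since $g_{kl}$ involves neither $t_k$ nor $t_l$.

Let $a\in A$ and $m\notin A\cup C$. We claim that $h\mid g_{am}$, which is clear for $m=j$. Otherwise, $h$ divides $g_{aj}$ and $\partial_mg_{aj}$, so it divides $g_{am}g_{mj}$ by \eqref{eq:derivative}. As $m\notin A$, the claim follows. Taking $a=i$ gives $A\cup B=E\setminus C$.

The ratio $G_{am}/G_{im}=(g_{am}/h)/(g_{im}/h)$ therefore does not depend on $t_k$ for $k\in C$. Taking its logarithmic derivative and dividing by $G_{km}$ gives
\[\frac{G_{ak}}{G_{ik}}=\frac{G_{am}}{G_{im}}\qquad(k\in C,\ m\in A^c\setminus C).\]
Both $C$ and $A^c\setminus C$ are nonempty, so $G_{A,A^c}$ has rank one. We set $t=0$ in its minors of order two to get the result for $A$. The result for $B$ follows by transposition.
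\end{proof}

\begin{lemma}\label{lem:proportional}
Let $L$ be irreducible and without cut. If $g_{ji}=c\,g_{ij}$ for one pair $i\neq j$ and a constant $c$, then $L$ is symmetrizable.
\end{lemma}
\begin{proof}
Let $k,l\notin\{i,j\}$. Differentiating $G_{ji}=cG_{ij}$ in $t_k$, and then in $t_l$, gives
\begin{align*}
G_{jk}G_{ki}&=cG_{ik}G_{kj},\\
G_{jl}G_{lk}G_{ki}+G_{jk}G_{kl}G_{li}&=c(G_{il}G_{lk}G_{kj}+G_{ik}G_{kl}G_{lj}).
\end{align*}
Put $a_i=1$, $a_m=G_{im}/G_{mi}$ for $m\neq i$, and $H=D(a)G$. Then $a_j=1/c$. By construction and by the first identity, rows $i$ and $j$ of $H$ equal the corresponding columns. Multiplying the second identity by $a_ja_ka_l$ yields
\begin{equation}\label{eq:alternative}
(H_{lk}-H_{kl})(H_{ik}H_{jl}-H_{il}H_{jk})=0.
\end{equation}
Hence $H_{kl}=H_{lk}$ unless the rational functions $r_k=G_{ik}/G_{jk}$ and $r_l$ are equal.

Suppose that $H_{kl}\neq H_{lk}$ for some $k,l$. Let $r=r_k$ and $A=\{n\notin\{i,j\}:r_n=r\}$, which contains $k$ and $l$. For $n\in A$ and $m\notin A\cup\{i,j\}$, differentiating $G_{in}=rG_{jn}$ gives
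\[(rG_{jm}-G_{im})G_{mn}=(\partial_mr)G_{jn},\]
where the first factor is nonzero. So all rows of $G_{A^c,A}$ are multiples of row $j$. By \eqref{eq:alternative}, $H_{A,A^c}$ is the transpose of $H_{A^c,A}$, so $G_{A,A^c}$ also has rank one. Setting $t=0$ produces a cut of $L$, a contradiction.

Thus $H$ is symmetric. Evaluating at a generic $t$ gives $G^T=D(a)GD(a)^{-1}$. The same relation then holds for $L=G(I-D(t)G)^{-1}$.
\end{proof}

\subsection{Characterization of Rayleigh matrices}

We use the following result of Hartfiel and Loewy \cite{HL} for $|E|\leq3$ and of Loewy \cite{Loewy} for $|E|\geq4$. See \cite{CGGR} for its extension to matrices with cuts.

\begin{proposition}[\cite{HL,Loewy}]\label{prop:loewy}
If $L$ is irreducible and has no cut, any matrix with the same principal minors is equivalent to $L$ or to $L^T$. In particular, if these minors are real, then $\overline L\simeq L$ or $L^*\simeq L$.
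\end{proposition}

\begin{theorem}\label{th:finite}
Let $L$ be an irreducible complex matrix with nonnegative principal minors and without cut. Then $L$ is Rayleigh if and only if it is equivalent to a Hermitian matrix or to a sign-coherent matrix.
\end{theorem}
\begin{proof}
Both conditions are clearly sufficient. Let $L$ be Rayleigh, and suppose first that $L^*=D(a)LD(a)^{-1}$. For positive $t$ we get $G_{ij}G_{ji}=|G_{ji}|^2a_j/a_i$, so all the ratios $a_j/a_i$ are positive. We may take $a>0$, and the gauge $\sqrt a$ makes $L$ Hermitian.

By Proposition \ref{prop:loewy}, the other case is $\overline L=D(a)LD(a)^{-1}$. Irreducibility allows us to take $|a|=1$, and any square root of $a$ makes $L$ real. So assume that $L$ is real and not sign-coherent. Then some $g_{ij}$ has coefficients of both signs, and one of its real irreducible factors $h$ changes sign on $(0,\infty)^E$.

We claim that if a real polynomial $hq$ is nonnegative on this orthant, then $h\mid q$. Indeed, for some $k$, the polynomial $h=h_0+t_kh_1$ changes sign along an open set of lines parallel to the $k$-th axis. So $q$ vanishes at $t_k=-h_0/h_1$ for an open set of values of the other variables, hence identically. Gauss's lemma proves the claim. If $h\mid g_{kl}$, we apply it to $q=(g_{kl}/h)g_{lk}$. Since $h^2\nmid g_{kl}$, we get
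\[h\mid g_{kl}\iff h\mid g_{lk}\qquad(k\neq l).\]
Lemma \ref{lem:factor} therefore gives the same sets $A,B$ for $L$ and for $L^T$. The complement of $A$ contains $j$ and $C$, so $A$ defines a cut unless $A=\{i\}$. Likewise $B=\{j\}$. Hence $C=E\setminus\{i,j\}$, and $g_{ij}$, $g_{ji}$ are constant multiples of $h$. By Lemma \ref{lem:proportional}, $L^*=L^T\simeq L$, and we are back in the first case.
\end{proof}

A reducible matrix is Rayleigh exactly when its irreducible diagonal blocks are. For matrices with positive principal minors, the next result replaces a matrix with a cut by two smaller ones. Together with Theorem \ref{th:finite}, it gives a recursive answer to \cite[Question 3.3]{BBL} for these matrices.

\begin{proposition}\label{prop:gluing}
Let $L$ be irreducible, with positive principal minors and a cut $L_{A,B}=uv^T$, $L_{B,A}=v'u'^T$. Put $\alpha_\infty=u'^TL_A^{-1}u$ and $\beta_\infty=v^TL_B^{-1}v'$. The matrices
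\[L'=\begin{pmatrix}L_A&\beta_\infty u\\u'^T&1\end{pmatrix},\qquad L''=\begin{pmatrix}L_B&\alpha_\infty v'\\v^T&1\end{pmatrix}\]
have positive principal minors. Moreover, $L$ is Rayleigh if and only if both are Rayleigh and $\det L<\det L_A\det L_B$.
\end{proposition}
\begin{proof}
The principal minors of $L'$ are $\det L_S$ and $\det L_{S\cup B}/\det L_B$ for $S\subset A$, and similarly for $L''$. Write $f_A,f_B$ for the polynomials of $L_A,L_B$. Then
\[f=f_Af_B(1-\alpha\beta),\qquad\alpha=u'^T(L_A+D(t_A)^{-1})^{-1}u,\qquad\beta=v^T(L_B+D(t_B)^{-1})^{-1}v'.\]
Along any positive ray, $\alpha$ goes from $0$ to $\alpha_\infty$ and $\beta$ goes from $0$ to $\beta_\infty$. The Rayleigh inequalities for $i\in A$, $j\in B$ read $\partial_i\alpha\,\partial_j\beta\geq0$. These products are not identically zero, so integration along rays shows that
\[\kappa=\alpha_\infty\beta_\infty=1-\frac{\det L}{\det L_A\det L_B}\]
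is positive when $L$ is Rayleigh.

Assume now that $\kappa>0$, and put $a=\alpha/\alpha_\infty$, $b=\beta/\beta_\infty$. By the same integration, the inequalities across the cut hold if and only if $a$ and $b$ are real and increasing. The polynomial of $L'$, with new variable $s$, is
\[(1+s)f_A\Big(1-\kappa a\frac{s}{1+s}\Big).\]
So these are also the Rayleigh inequalities of $L'$ and $L''$ for the pairs containing the new index. When they hold, the range of $b$ is dense in $[0,1]$. The substitution $b=s/(1+s)$ then identifies the inequalities of $L$ and $L'$ for pairs inside $A$. The same applies to $B$.
\end{proof}

\section{Repulsive DPPs with continuous kernels}\label{sec:cont}

\subsection{From finite sets to open sets}

We first show that cuts are a one-dimensional phenomenon, even if only one of the two rank conditions is required.

\begin{lemma}\label{lem:nocut}
Let $P$ be a continuous kernel on $\Omega$ with $\det P_{xy}\neq0$ for all $x\neq y$. Let $\Omega=A\sqcup B$ with $|A|,|B|\geq2$. If $P_{A,B}$ has rank at most one, then $d=1$ and $A,B$ are intervals.
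\end{lemma}
\begin{proof}
Taking closures in $\Omega$, the rank of $P_{\overline A,\overline B}$ is at most one. So $\overline A\cap\overline B$ has at most one point. By connectedness it has exactly one, say $z$. The nonempty sets $A\setminus\{z\}$ and $B\setminus\{z\}$ then disconnect $\Omega\setminus\{z\}$.
\end{proof}

\begin{lemma}\label{lem:exhaustion}
Let $P$ be a connected kernel without cut on an infinite set. Every finite subset is contained in a finite set $E$ such that $P_E$ is connected and has no cut.
\end{lemma}
\begin{proof}
Enlarge the subset to a finite connected set $E_0$ with at least two points. Say that a cut splits $E_0$ if each side contains at least two points of $E_0$. If every finite connected $E\supset E_0$ had such a cut, the compactness of a product of copies of $\{0,1\}$ would give a cut of $P$. So we can choose a finite connected $E\supset E_0$ without such a cut, and of minimal size.

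Suppose that $E=A\sqcup B$ is a cut. We may assume $|A\cap E_0|\leq1$. Choose $a\in A$ joined to $B$ by an edge, with $a\in E_0$ if $A$ meets $E_0$. The rows of $P_{A,B}$ are multiples of row $a$, and the columns of $P_{B,A}$ are multiples of column $a$. Hence $B\cup\{a\}$ is connected, and each of its cuts extends to a cut of $E$ by putting $A$ on the side of $a$. As $B\cup\{a\}$ contains $E_0$, this contradicts minimality.
\end{proof}

\begin{lemma}\label{lem:real}
Let $K$ be a DPP kernel without cut and with positive diagonal.
\begin{enumerate}[label=(\alph*)]
\item If $K^*\simeq K$, then $K$ is equivalent to a continuous Hermitian kernel.
\item Otherwise, $\overline K\simeq K$. In this case, let $V$ be an open ball with closure in $\Omega$. After a continuous gauge transformation, $F_{Sx,Sy}(\nu)$ is real for all $x,y\in V$, all $S$ and all real $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
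For (a), write $K^*(x,y)=a(x)K(x,y)/a(y)$. For $y$ near $x$,
\[\frac{a(y)}{a(x)}=\frac{\rho(x)\rho(y)-\rho(xy)}{|K(y,x)|^2}>0.\]
We can thus take $a>0$, and use the gauge $\sqrt a$.

For (b), the equivalence $K^*\simeq K$ fails on all sufficiently large finite sets. Lemma \ref{lem:exhaustion} and Proposition \ref{prop:loewy} give $\overline K(x,y)=a(x)K(x,y)/a(y)$, with $a$ continuous and $|a|=1$. Write $a=e^{i\vartheta}$ on $\overline V$, and extend the continuous real function $\vartheta$ to $\Omega$. After the gauge transformation $e^{i\vartheta/2}$, the same relation holds with $a=1$ on $V$. Finally, complex conjugation multiplies $\det K_{SxZ,SyZ}$ by $a(x)/a(y)$.
\end{proof}

\subsection{Green kernels}

An \textbf{inverse $M$-matrix} is an invertible matrix with nonnegative entries whose inverse has nonpositive off-diagonal entries. Such matrices have positive principal minors. The class is stable under principal submatrices, Schur complements and multiplication by positive diagonal matrices \cite{JST}.

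\begin{definition}
A \textbf{Green kernel} is a real continuous kernel whose finite principal submatrices are all inverse $M$-matrices.
\end{definition}

\noindent For distinct points, the $(x,y)$ entry of the adjugate of $K_{Sxy}$ is $-\det K_{Sx,Sy}$. So a Green kernel satisfies
\begin{equation}\label{eq:green}
\det K_{Sx,Sy}\geq0\quad\text{for all }S,x,y.
\end{equation}
In particular $K(x,y)K(z,z)\geq K(x,z)K(z,y)$, which shows that a Green kernel on a connected space is positive everywhere.

\begin{lemma}\label{lem:green}
A real continuous kernel that satisfies \eqref{eq:green}, and whose principal minors of orders one and two are positive, is a Green kernel.
\end{lemma}
\begin{proof}
Only invertibility has to be checked. A minimal singular principal submatrix has size at least three. Its adjugate $A$ has rank one, a positive diagonal and nonpositive off-diagonal entries. This contradicts $A_{12}A_{23}A_{31}=A_{11}A_{22}A_{33}$.
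\end{proof}

The next statement is reminiscent of the fact that planar Brownian motion does not hit points. It requires no reversibility, locality or smoothness.

\begin{proposition}\label{prop:disc}
There is no Green kernel on the closed unit disc $Q$ of $\bR^2$.
\end{proposition}
\begin{proof}
Let $K$ be one and fix $o\in Q$. Replacing $K(x,y)$ with $K(x,y)K(o,o)/(K(x,o)K(o,y))$, we may assume $K(\cdot,o)=K(o,\cdot)=1$. For a finite set $E\ni o$, put $M=K_E^{-1}$, $c_{xy}=-M_{xy}\geq0$ for $x\neq y$, and
\[\Delta u(x)=\sum_{y\in E\setminus\{x\}}c_{xy}(u(x)-u(y)).\]
Write $e_x$ for the coordinate vectors. Since $M\ind=M^T\ind=e_o$, we have $Mu=\Delta u+u(o)e_o$ and $\sum_x\Delta u(x)=0$. Thus $u=u(o)+K_E\Delta u$, so that
\begin{equation}\label{eq:equicontinuity}
|u(x)-u(x')|\leq\|\Delta u\|_1\sup_{y\in Q}|K(x,y)-K(x',y)|\qquad(x,x'\in E).
\end{equation}
For $u=K(\cdot,z)$ with $z\in E$, we get $\Delta u=e_z-e_o$. Therefore
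\begin{equation}\label{eq:energy}
\|\Delta u\|_1\leq2,\qquad\sum_{x\neq y}c_{xy}(u(x)-u(y))^2=\sum_x\big(2u\Delta u-\Delta(u^2)\big)(x)=2(K(z,z)-1).
\end{equation}
These bounds do not depend on $E$. We use them to build too many bump functions with bounded $\|\Delta u\|_1$.

The functions $K(\cdot,z)$ separate points, because the principal minors of order two are nonzero. By the Stone--Weierstrass theorem, there are a map $U=(K(\cdot,z_1),\dots,K(\cdot,z_m))$ and a polynomial $\Phi:\bR^m\to\bR^2$ with $|\Phi(U(x))-x|\leq1/2$ on $Q$. By Brouwer's theorem, the image of $\Phi\circ U$ contains the centered disc of radius $1/2$.

For small $\epsilon$, choose $N\geq c\epsilon^{-2}$ points $p_n=\Phi(U(x_n))$ at mutual distances at least $3\epsilon$. Here and below, the positive constants $c,C,C'$ do not depend on $\epsilon$. Let $E$ contain $o$, the $z_l$ and the $x_n$. Fix a smooth function $\chi$ on $\bR^2$, supported in $Q$, with $\chi(0)=1$. Put
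\[\chi_n=\chi\big((\Phi-p_n)/\epsilon\big),\qquad u_n=\chi_n\circ U.\]
The $\chi_n$ have disjoint supports. On the convex hull of $U(Q)$, we thus have $\sum_n|\nabla\chi_n|\leq C\epsilon^{-1}$ and $\sum_n\|\nabla^2\chi_n\|\leq C\epsilon^{-2}$. Taylor's formula with integral remainder gives
\[\sum_n|\Delta u_n(x)|\leq C\epsilon^{-1}|\Delta U(x)|+C\epsilon^{-2}\sum_{y\neq x}c_{xy}|U(x)-U(y)|^2.\]
Summing over $x$ and using \eqref{eq:energy}, we get $\sum_n\|\Delta u_n\|_1\leq C'N$. So $\|\Delta u_n\|_1\leq2C'$ for at least $N/2$ indices $n$.

Now $u_n(x_n)=1$ and $u_n(x_{n'})=0$ for $n'\neq n$. By \eqref{eq:equicontinuity} and the uniform continuity of $K$, the corresponding points $x_n$ are separated by a positive distance independent of $\epsilon$. This is impossible in $Q$ when $\epsilon\to0$.
\end{proof}

\subsection{Repulsion under external fields}

\begin{theorem}\label{th:rayleigh}
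Let $K$ be the kernel of a Rayleigh DPP on $\Omega$. Assume that $K$ is continuous, that $\rho(x)>0$ for all $x$ and that $\rho(xy)>0$ for all $x\neq y$.
\begin{enumerate}[label=(\alph*)]
\item If $d\geq2$, then $K$ is equivalent to a continuous Hermitian kernel.
\item If $d=1$ and $K$ is real, has no cut and is not symmetrizable, then $K$ is a Green kernel.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $K$ has no cut, by Lemma \ref{lem:nocut} or by assumption. Suppose that $K^*\not\simeq K$. In case (a), choose a ball $V$ and the gauge of Lemma \ref{lem:real}(b). In case (b), put $V=\Omega$.

All finite matrices $K_E$ are Rayleigh by Proposition \ref{prop:minors}(c). By Lemma \ref{lem:exhaustion} and Theorem \ref{th:finite}, every finite set lies in a connected $E$ such that $K_E$ is equivalent to a sign-coherent matrix. So, for fixed $x,y\in V$, the real numbers $\det K_{Sx,Sy}$ are not all zero, and the nonzero ones have a common sign $\sigma(x,y)$. On the diagonal, this sign is positive. Each minor is continuous in $(x,y)$, so $\sigma$ is locally constant, and hence positive on $V^2$.

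By Lemma \ref{lem:green}, $K$ is a Green kernel on $V$. This proves (b). In case (a) it contradicts Proposition \ref{prop:disc}, so Lemma \ref{lem:real}(a) applies.
\end{proof}

\subsection{Repulsion under conditioning}

Conditioning gives an inequality only for the measures of $\cN$. It does not directly say that the matrices $K_E$ are Rayleigh. We use the freedom to move the points to find a simple zero, and then reach atomic measures by analytic continuation.

\begin{theorem}\label{th:main}
Let $\Omega\subset\bR^d$ be open and connected, with $d\geq2$. Let $X$ be a DPP on $\Omega$ with a continuous complex kernel $K$, such that $\rho(S)>0$ for every tuple $S$ of distinct points. The following properties are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $X$ is conditionally negatively correlated.
\item In every window, the Papangelou intensity of the restriction of $X$ is decreasing.
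\item $X$ is conditionally negatively associated.
\item $K$ is equivalent to a continuous Hermitian kernel.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:minors} gives (a)$\Leftrightarrow$(b), and (c)$\Rightarrow$(a) follows by truncating the counts. If $K$ is Hermitian, the conditional kernels $K^S_{-\ind_W}$ are continuous, Hermitian and positive semidefinite. So (d)$\Rightarrow$(c) follows from \cite[Theorem 3.7]{Lyons14}.

Assume (a), and suppose that (d) fails. By Lemmas \ref{lem:nocut} and \ref{lem:real}, $\overline K\simeq K$. Fix a ball $V$ and the gauge of Lemma \ref{lem:real}(b). We will show that $K$ is symmetrizable. This gives $K^*\simeq K$, contradicting Lemma \ref{lem:real}(a).

\medskip
\noindent\emph{Step 1: a simple zero.} By Lemma \ref{lem:green} and Proposition \ref{prop:disc}, inequality \eqref{eq:green} fails at some distinct points of $V$. So there are $x_0,y_0\in V$ and disjoint open balls $U_1,\dots,U_m\subset V\setminus\{x_0,y_0\}$, possibly with $m=0$, such that
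\[K^S(x_0,y_0)<0\quad\text{for all }S\in U_1\times\dots\times U_m.\]
Fix such an $S$ and a path $\gamma:[0,1]\to V\setminus S$ from $x_0$ to $y_0$. Let $\Lambda$ be any connected open set that contains the path and has compact closure in $\Omega\setminus S$. Put
\[\nu_0=-\epsilon\ind_\Lambda,\qquad P=K^S_{\nu_0},\qquad P_\nu=K^S_{\nu_0+\nu}.\]
We choose $\epsilon\in(0,1/2)$ so small that $P(x_0,y_0)<0$ and that \eqref{eq:neumann} holds on $\Lambda$ for $\nu=-\nu_0$. By \eqref{eq:sylvester} and Proposition \ref{prop:minors}, all principal minors of $P$ on $\Lambda$ are positive, and
\begin{equation}\label{eq:local}
P_\psi(x,y)P_\psi(y,x)\geq0\quad\text{for real functions }\psi\text{ with }|\psi|\leq\epsilon\ind_\Lambda.
\end{equation}

The real function $P(\gamma(s),\gamma(s'))$ is positive for $s=s'$ and negative at $(0,1)$. Choose a zero with $s<s'$ and $s'-s$ minimal. Put $x=\gamma(s)$, $y=\gamma(s')$ and $w=\gamma((s+s')/2)$. Then
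\begin{equation}\label{eq:simplezero}
P(x,y)=0,\qquad P(x,w)P(w,y)\neq0,
\end{equation}
and these three points of $V$ are distinct.

\medskip
\noindent\emph{Step 2: a common factor.} Let $E\subset\Lambda$ be finite, containing $x,y,w$, with $P_E$ connected. We use the notation of Section \ref{sec:finite} for $L=P_E$. We claim that $g_{xy}$ and $g_{yx}$ have a common irreducible factor $h_E$ that involves $t_w$.

For small $\delta>0$, let $\mu_e^\delta$ be the uniform probability on the ball with center $e\in E$ and radius $\delta$. Let $\mu_e^0$ be the Dirac mass at $e$. Define
\[\alpha^\delta(t)=P_{\sum_et_e\mu_e^\delta}(x,y),\qquad\beta^\delta(t)=P_{\sum_et_e\mu_e^\delta}(y,x).\]
By \eqref{eq:neumann}, these functions are holomorphic on a fixed polydisc around $0$. As $\delta\to0$, they converge uniformly there to $\alpha^0=G_{xy}$ and $\beta^0=G_{yx}$. They are real for real $t$, because $x,y\in V$. By \eqref{eq:simplezero}, $\alpha^\delta(0)=0$ and $\partial_w\alpha^0(0)\neq0$.

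Write $t=(t_w,t')$. By Rouch\'e's theorem, there is a smaller polydisc, the same for all small $\delta\geq0$, in which $\alpha^\delta(\cdot,t')$ has exactly one zero $\tau^\delta(t')$, and this zero is simple. The function $\tau^\delta$ is holomorphic, is real for real $t'$, and vanishes at $0$. It converges to $\tau^0$ as $\delta\to0$.

Fix $\delta>0$. By \eqref{eq:local}, $\alpha^\delta\beta^\delta\geq0$ in a real neighborhood of $0$. The product cannot have a simple zero there, so
\[\beta^\delta(\tau^\delta(t'),t')=0\]
for small real $t'$. By analyticity this holds on the whole fixed polydisc, and we can let $\delta\to0$. Hence $g_{yx}$ vanishes on the zero set of $g_{xy}$ near $0$.

Let $h_E$ be an irreducible factor of $g_{xy}$ over $\bC$ that vanishes at $0$. It involves $t_w$, since $\partial_wg_{xy}(0)\neq0$. The polynomial $g_{yx}$ vanishes on a nonempty open part of the irreducible hypersurface $h_E=0$, so $h_E\mid g_{yx}$.

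\medskip
\noindent\emph{Step 3: the two minors are proportional.} Suppose that, for some $E_0$ as in Step 2, the ratio $g_{yx}/g_{xy}$ depends on a variable $t_v$. The same then holds for every finite connected $E\supset E_0$, as we see by setting the extra variables to zero. After cancelling $h_E$, the ratio involves no variable of $h_E$. So $t_v$ is not a variable of $h_E$, and $x,y,w,v$ are distinct.

Apply Lemma \ref{lem:factor} to $h_E$. If $v\in A$, then $x,v\in A$ and $y,w\in A^c$. Otherwise $v\in B$, and then $x,w\in B^c$ and $y,v\in B$. In both cases we get a partition $E=E'\sqcup E''$, with two of the four points on each side, such that $P_{E',E''}$ has rank at most one. By compactness of $\{0,1\}^\Lambda$, there is such a partition of $\Lambda$. This contradicts Lemma \ref{lem:nocut}.

So $g_{yx}/g_{xy}$ is constant for every $E$. Since $P$ has no cut, Lemmas \ref{lem:exhaustion} and \ref{lem:proportional} show that $P$ is symmetrizable on $\Lambda$. The same gauge symmetrizes each term of \eqref{eq:neumann}, and hence $K^S=P_{-\nu_0}$. Every finite subset of $\Omega\setminus S$ lies in an admissible $\Lambda$. We conclude that $K^S$ is symmetrizable on $\Omega\setminus S$, for every $S\in U_1\times\dots\times U_m$.

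\medskip
\noindent\emph{Step 4: removing the conditioning.} We remove the points of $S$ one at a time. Suppose that the last conclusion holds for all tuples in $U_1\times\dots\times U_l$. Fix $S'\in U_1\times\dots\times U_{l-1}$, and put $R=K^{S'}$ and $\Omega'=\Omega\setminus S'$.

Take three points $z$ of $U_l$. For each of them, choose $a_z$ such that $a_z(x)R^z(x,y)$ is symmetric on $\Omega'\setminus\{z\}$. We normalize the three gauges at a common fourth point. Both $a_z$ and $a_{z'}$ symmetrize the Schur complement $R^{zz'}$, which is connected on $\Omega'\setminus\{z,z'\}$. So they agree there, and the three gauges are restrictions of one function $a$ on $\Omega'$.

Put $H(x,y)=a(x)R(x,y)$. For each of the three points $z$ and all $x,y\in\Omega'$,
\[H(x,y)-H(y,x)=\frac{H(x,z)H(z,y)-H(z,x)H(y,z)}{H(z,z)}.\]
If $H-H^T\neq0$, its columns therefore span a plane that contains the three functions $H(\cdot,z)$. This is impossible, since the principal minors of order three of $R$ are positive. So $R$ is symmetrizable. By downward induction on $l$, so is $K$.
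\end{proof}

\section{Application to translation invariant kernels}\label{sec:stat}

\subsection{A sufficient condition for negative association}

We need an auxiliary fact on $L$-ensembles, the laws on subsets of a finite set given by $\bP(X=S)\propto\det L_S$. Its proof is a variant of the induction of Feder and Mihail \cite{FM}. A similar use of the covariance decomposition appears in \cite[proof of Theorem 4]{KN}.

\begin{lemma}\label{lem:na}
The $L$-ensemble of an inverse $M$-matrix is negatively associated.
\end{lemma}
\begin{proof}
Write $X_i=\ind_{i\in X}$ and $M=L^{-1}$. We first check that
\begin{equation}\label{eq:cov}
\Cov(X_i,X_j)\leq0\quad(i\neq j),\qquad\Cov(X_i,|X|)\geq0.
\end{equation}
The correlation kernel $(I+M)^{-1}$ has nonnegative entries, which gives the first inequality. For the kernel $zL$, the probability of $i\in X$ is $z/\psi(z)$, where, with $E'=E\setminus\{i\}$,
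\[\psi(z)=z+M_{ii}-M_{i,E'}(zI+M_{E'})^{-1}M_{E',i}.\]
The matrix $(zI+M_{E'})^{-1}$ has nonnegative entries, so $\psi$ is concave, and $\psi(0)>0$. Hence $z/\psi(z)$ increases. Its derivative at $1$ is $\Cov(X_i,|X|)$.

Conditioning on some coordinates gives the $L$-ensemble of another inverse $M$-matrix. So \eqref{eq:cov} holds under every conditioning. This property passes to restrictions $X\cap A$, and we use it alone, with the decomposition
\begin{equation}\label{eq:total}
\Cov(u,v)=\bE\Cov(u,v\mid X_k)+\frac{\Cov(u,X_k)\Cov(v,X_k)}{\Var X_k}.
\end{equation}

We claim that $\Cov(u,|X|)\geq0$ for increasing $u$, by induction on $|E|$. The case $|E|=1$ is clear. Suppose that $\Cov(u,X_k)<0$ for all $k$. Then \eqref{eq:total} with $v=|X|-X_k$ and the induction hypothesis give $\Cov(u,v)\geq0$, a contradiction. So $\Cov(u,X_k)\geq0$ for some $k$, and \eqref{eq:total} with $v=|X|$ proves the claim.

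Let now $u,v$ be increasing and depend on disjoint nonempty sets $A,B$. We prove $\Cov(u,v)\leq0$ by induction on $|A|+|B|$. The case $|A|=|B|=1$ is \eqref{eq:cov}, so assume $|A|\geq2$. The claim for $X\cap A$ gives $k\in A$ with $\Cov(u,X_k)\geq0$. By induction, $\Cov(v,X_k)\leq0$ and $\Cov(u,v\mid X_k)\leq0$. We conclude with \eqref{eq:total}.
\end{proof}

\subsection{Characterization of stationary Rayleigh DPPs}

\begin{theorem}\label{th:stationary}
Let $d\geq1$, let $k:\bR^d\to\bC$ be continuous with $k(0)>0$, and put $K(x,y)=k(y-x)$. The following properties are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $K$ is the kernel of a Rayleigh DPP.
\item $K$ is the kernel of a DPP that is negatively associated under all external fields.
\item For some $\theta\in\bC^d$, the function $k_\theta(x)=e^{\theta\cdot x}k(x)$ has one of the following forms.
\begin{itemize}
\item[\textup{(H)}] $k_\theta(x)=\int e^{2i\pi\xi\cdot x}s(\xi)\,d\xi$ for an integrable function $s:\bR^d\to[0,1]$.
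\item[\textup{(L)}] $d=1$ and $k_\theta(x)\,dx=\int_0^\infty e^{-qt}\,\bP(Z_t\in dx)\,dt$ for a real L\'evy process $Z$ and some $q\geq1$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (b)$\Rightarrow$(a) is clear. Replacing $k$ with $k_\theta$ is a gauge transformation, which we perform freely.

\medskip
\noindent\emph{Proof of (c)$\Rightarrow$(b).} In case (H), the DPP exists and has a Hermitian kernel under every external field, so \cite[Theorem 3.7]{Lyons14} applies.

In case (L), we first show that $K$ is a Green kernel. We see $K$ as an operator on $L^2(\bR)$, and write $R_\lambda$ for the same operator with $q+\lambda$ in place of $q$. Let $\varphi$ be continuous with compact support, with $0\leq\varphi\leq\lambda$. The resolvent equation gives
\[I+\varphi K=(I-(\lambda-\varphi)R_\lambda)(I+\lambda K),\qquad(I+\lambda K)^{-1}=I-\lambda R_\lambda.\]
Since $\lambda\|R_\lambda\|<1$, the operator $I+\varphi K$ is invertible, and
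\[K(I+\varphi K)^{-1}=\sum_{n\geq0}R_\lambda((\lambda-\varphi)R_\lambda)^n\]
preserves positivity. So $F(\varphi)$ never vanishes, and is positive by continuity from $\varphi=0$. The last operator has kernel $F_{x,y}(\varphi)/F(\varphi)$, so $F_{x,y}(\varphi)\geq0$. Passing to atomic measures and taking coefficients gives \eqref{eq:green}.

In particular $k(x+z)k(0)\geq k(x)k(z)$. If $k(z)\geq k(0)$ for some $z\neq0$, then $k(\cdot+z)\geq k$, which contradicts $0<\int k<\infty$. So the principal minors of order two are positive, and $K$ is a Green kernel by Lemma \ref{lem:green}.

Let $J$ be a compact interval and $E_n=J\cap n^{-1}\mathbb Z$. Since $\int k\leq1$, we can choose $p_n\to1$ such that $K_n=p_nn^{-1}K_{E_n}$ has row sums smaller than one. Then $L_n=\sum_{j\geq1}K_n^j$ has nonnegative entries and inverse $K_n^{-1}-I$. So $L_n$ is an inverse $M$-matrix, and so is $D(1+\varphi)L_n$ for every external field $\varphi$. Their $L$-ensembles are negatively associated by Lemma \ref{lem:na}.

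The $L$-ensemble of $L_n$ has correlation kernel $K_n$. Its generating functional $\det(I+D(\varphi)K_n)$ converges to $F(\varphi\ind_J)$ for every continuous $\varphi$. In particular, the exponential moments of its size are bounded. These processes therefore converge in law to a DPP with kernel $K$ on $J$, and their reweighted laws converge too. Negative association passes to the limit for counts of finite unions of intervals, and then to Borel sets by approximation. The laws are consistent in $J$, which proves (b).

\medskip
\noindent\emph{Proof of (a)$\Rightarrow$(c). Step 1: reduction to a Green kernel.} The function $c(x)=k(x)k(-x)$ is nonnegative. The variance of the count of a large cube is nonnegative, so $\int c\leq k(0)$ by Fatou's lemma. Suppose that $\rho(xy)=0$ with $x\neq y$. For a third point $w$, the Rayleigh inequality of $K_{xyw}$ for the pair $y,w$ reads
\[k(0)\big(k(0)+t\rho(xw)\big)\geq\big(1+tk(0)\big)\big(\rho(yw)+t\rho(xyw)\big)\qquad(t>0).\]
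Letting $t\to\infty$ gives $\rho(xw)\geq\rho(yw)$, with equality by symmetry. Then $c$ has period $y-x$, which contradicts its integrability. So $\rho(xy)>0$ for $x\neq y$.

A gauge $a$ between two translation invariant continuous kernels with nonzero diagonal is a multiple of an exponential, because $a(x+z)/a(x)$ depends only on $z$ for small $z$. If $K^*\simeq K$, the proof of Lemma \ref{lem:real}(a) thus shows that some $k_\theta$ defines a Hermitian kernel. It is positive definite and square integrable, as $|k_\theta|^2=c$. Bochner's theorem and the existence criterion for Hermitian kernels give (H).

Suppose now that $K^*\not\simeq K$. Then $d=1$ by Theorem \ref{th:rayleigh}(a). If $K$ had a cut, its sides would be half-lines by Lemma \ref{lem:nocut}, giving $k(x+y)k(0)=k(x)k(y)$ for $xy\geq0$. Some $k_\theta$ would then equal $k(0)e^{-b|x|}$, with $b$ real since $c\geq0$. This case is excluded, so $K$ has no cut. By Lemma \ref{lem:real}(b) we may assume that $k$ is real. By Theorem \ref{th:rayleigh}(b), $K$ is a Green kernel. In particular $k>0$.

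\medskip
\noindent\emph{Step 2: integrability.} For a compact interval $J$ and $0\leq p<1$, we have $F(-p\ind_J)>0$. So the integral operator $K$ on $C(J)$ has no eigenvalue in $(1,\infty)$. Its kernel is positive, so its spectral radius is an eigenvalue by the Perron--Jentzsch theorem, and is at most one. The same holds for $k_\theta$ with $\theta$ real.

Let $R\geq1$ and $\omega=R^{-2}$. By the intermediate value theorem, there is a real $\theta=\theta_R$ such that $\int_{-R}^Rk_\theta(z)\sin(\omega z)\,dz=0$. Take $J=[-\pi/(2\omega),\pi/(2\omega)]$. The function $\cos(\omega\,\cdot)$ is nonnegative on $J$, and nonpositive outside $J$ up to distance $R$. For $x\in J$, we get
\[\int_Jk_\theta(y-x)\cos(\omega y)\,dy\geq\int_{-R}^Rk_\theta(z)\cos(\omega(x+z))\,dz\geq\cos(\omega x)\cos(1/R)\int_{-R}^Rk_\theta.\]
The bound on the spectral radius gives $\cos(1/R)\int_{-R}^Rk_\theta\leq1$. Since $k>0$ on $[-1,1]$, the $\theta_R$ are bounded. By Fatou's lemma, any limit point $\theta$ as $R\to\infty$ satisfies $\int k_\theta\leq1$. We may thus assume $\int k\leq1$.

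\medskip
\noindent\emph{Step 3: the L\'evy process.} Fix $\lambda>0$ and put $r_J(y)=F_{0,y}(\lambda\ind_J)/F(\lambda\ind_J)$. This function is nonnegative by \eqref{eq:green}, and it solves Fredholm's equation $r_J+\lambda(r_J\ind_J)*k=k$. So $0\leq r_J\leq k$. A weak limit point $r$ in $L^1$ as $J\uparrow\bR$ satisfies $r\geq0$ and $r+\lambda r*k=k$. Taking Fourier transforms,
\[\Psi_\lambda:=\lambda(1-\lambda\widehat r)=\frac{\lambda}{1+\lambda\widehat k}.\]
The measure $\lambda r\,dx$ has mass less than one, so $\Psi_\lambda$ is a negative definite function in the sense of \cite[\S7]{BF}. In particular, $|\Psi_\lambda|^{1/2}$ is subadditive.

Near the origin, $\operatorname{Re}\widehat k$ is bounded below by a positive constant, so $\Psi_\lambda$ is bounded there uniformly in $\lambda$. By subadditivity, $\Psi_\lambda(\xi)$ is bounded in $\lambda$ for every $\xi$. Hence $\widehat k$ does not vanish, and $1/\widehat k=\lim_{\lambda\to\infty}\Psi_\lambda$ is continuous and negative definite. By Schoenberg's correspondence \cite[\S8]{BF}, $1/\widehat k=q+\Psi$, where $q=1/\int k\geq1$ and $\Psi$ is the characteristic exponent of a L\'evy process. This is (L).
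\end{proof}

\subsection{Examples without a Hermitian kernel}

\begin{proposition}\label{prop:example}
Let $Z$ be a centered, nonsymmetric, $\alpha$-stable L\'evy process with $1<\alpha<2$, and let $q\geq1$. The measure in \textup{(L)} has a continuous density $k$. The DPP with kernel $k(y-x)$ is negatively associated and conditionally negatively correlated, and its correlation functions are positive at distinct points. Its law has no Hermitian kernel.
\end{proposition}
\begin{proof}
The function $1/(q+\Psi)$ is integrable and has positive real part, so $k$ is continuous with $k(0)>0$. By Theorem \ref{th:stationary} and its proof, the DPP is negatively associated and $K$ is a Green kernel. Hence $\rho(S)>0$ and $0\leq K^S\leq K$. For $\nu=-p\,dx\in\cN$ with $\sup p<1$, the series $K^S_\nu=\sum_nK^S(pK^S)^n$ converges and has nonnegative terms. This gives \eqref{eq:cnc}, which extends to all of $\cN$ by continuity.

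Consider the two cyclic products $k(x)k(y)k(-x-y)$ and $k(-x)k(-y)k(x+y)$. Their sum and their product are determined by the correlation functions of order at most three. For a Hermitian kernel, the two cyclic products are complex conjugates. Here they are real, so they would be equal, almost everywhere and then everywhere. The function $k(x)/k(-x)$ would be multiplicative, hence equal to some $e^{\theta x}$. As $\int xk(x)\,dx=0$, this forces $\theta=0$, and $Z$ would be symmetric.
\end{proof}

So Theorem \ref{th:main} is false for $d=1$. The example also shows that the positivity assumptions cannot simply be removed from Theorems \ref{th:rayleigh} and \ref{th:main}. Give each point an independent uniform second coordinate in $(0,1)$. We obtain a DPP on a planar strip, with kernel $k(y_1-x_1)$. Its Fredholm minors are those of the process on the line, evaluated at the projected measures. It is therefore Rayleigh and conditionally negatively correlated, and it has no Hermitian kernel. Here $\rho(xy)$ vanishes when $x_1=y_1$.

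\section{Discussion and open problems}

For continuous kernels with positive correlation functions in dimension at least two, the usual Hermitian assumption describes exactly the DPPs that stay repulsive after every observation. For the models with attraction considered in \cite{Poinas}, this gives a converse to the reason for dropping symmetry: within this class, a kernel that cannot be made Hermitian always produces a positive conditional correlation. We end with three questions that our results leave open.

\subsubsection*{Negative association without conditioning}

Our classifications assume that repulsion persists under conditioning or under external fields. We do not know whether unconditional negative association forces a Hermitian kernel under the other assumptions of Theorem \ref{th:main}.

\subsubsection*{Conditional repulsion on the line}

In dimension one, the proof of Theorem \ref{th:main} also loses the possibility of moving a point around the conditioning points. The sign of $K^S(x,y)$ may then depend on their order, as it does for totally positive kernels. Which translation invariant kernels on the line are conditionally negatively correlated without being Rayleigh?

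\subsubsection*{Sign-coherent matrices}

Theorems \ref{th:main} and \ref{th:stationary} prove, for their classes of DPPs, the equivalences between negative correlation and negative association that Pemantle \cite{Pemantle} proposed for measures on a finite cube. We have not proved that the $L$-ensemble of every sign-coherent matrix with nonnegative principal minors is negatively associated. By Theorem \ref{th:finite}, this would settle the same question for irreducible Rayleigh matrices without cut.

\end{document}
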